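# ON THE LIMITS OF PIVOTING FOR BOOTSTRAP CONFIDENCE INTERVALS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

In kernel regression with light-tailed errors, Studentizing by a difference-based variance estimator is known to improve the residual bootstrap. We ask how light the tails must be. We treat one-sided intervals for the mean of the estimator, with an equally spaced design and bandwidth $h\asymp n^{-\gamma}$, $1/7<\gamma<1/3$. The errors are independent and identically distributed, with finite variance and a density bounded below on some interval. If their third moment is finite and nonzero, then percentile-$t$ has coverage error of smaller order than the percentile method if and only if $y^{3+\gamma}P(|e|>y)\to0$. For regularly varying tails of index $2<\beta<3+\gamma$ the usual ranking is reversed, by a power of $n$, and we find the leading term of the percentile-$t$ error. For estimating the distribution function, the reversal occurs at a different index, $2/(1-\gamma)$. A corrected percentile method has coverage error $o\{(h/n)^{1/2}\}$ with only three moments.

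*Key words and phrases.* Bootstrap, coverage error, difference-based variance estimator, heavy tails, nonparametric regression, percentile method, percentile-$t$.

## 1. Introduction.

Users of the bootstrap are usually advised to Studentize. In kernel regression the case for doing so was made by Hall [9], who compared residual-bootstrap confidence limits for the expected value of the estimator. With sample size $n$ and bandwidth $h$, the nonpivotal percentile limit has coverage error of size $(h/n)^{1/2}$, whereas the percentile-$t$ limit has error $O(n^{-1})$. Hall traced this accuracy to the variance estimator. It is built from differences of all $n$ observations, while the regression estimator uses only about $nh$ of them. The errors were assumed to have a sufficiently large, unspecified number of moments.

We ask for which error distributions this ranking is correct. The feature that explains the gain also gives reason for doubt. In Student's statistic, a large observation enters the numerator and the denominator together. Here it nearly always falls outside the smoothing window and enters only the denominator. Studentizing then imports a disturbance to which the estimator itself was not exposed.

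Suppose the design is equally spaced, the regression function has two bounded derivatives, and $h\asymp n^{-\gamma}$ with $1/7<\gamma<1/3$. Suppose the errors are independent and identically distributed, with finite variance and a density bounded below on some interval. Our conclusions are as follows.

(i) The coverage error of the percentile method is at most a constant multiple of $h$ times the Berry–Esseen bound for the estimator. Its leading term in [9] is valid with three moments.

(ii) Given three moments, percentile-$t$ has coverage error $o\{(h/n)^{1/2}\}$ if and only if $y^{3+\gamma}P(|e|>y)\to0$. An explicit correction of the percentile method attains this accuracy without the extra tail condition.

(iii) If the tails vary regularly with index $2<\beta<3+\gamma$, then percentile-$t$ overcovers by an amount asymptotic to an explicit multiple of $nP(e^2>n)$. This exceeds the percentile error by a power of $n$.

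(iv) For regularly varying tails with $2<\beta<4$, pivoting improves the order of the bootstrap distribution function estimate when $\beta>2/(1-\gamma)$, and worsens it when $\beta<2/(1-\gamma)$.

When $h\asymp n^{-1/5}$, the two critical indices are $5/2$ and $16/5$. Between them, pivoting gives the better distribution estimate and the less accurate confidence interval. The two criteria used in [9] then point in opposite directions.

Later work on coverage in nonparametric regression, such as Neumann [13] and Calonico, Cattaneo and Farrell [4, 5], treats bias and heteroscedasticity by Edgeworth expansion, under moment conditions that exclude these effects. For example, more than eight moments are assumed in [5].

Heavy tails have been studied closely for the sample mean. Hall [7] gave rates for bootstrap approximations, and Hall and Wang [10] found the leading term in the normal approximation to Student's statistic. Bloznelis and Putter [3] showed that three moments and a nonlattice condition suffice for second-order accuracy of the bootstrap approximation to that statistic. Müller [12] observed that, for tail indices between 2 and 3, the bootstrap misses the effect of rare observations of size $n^{1/2}$. Observations of that size drive our result too, although here they do damage even when the third moment is finite. The Poisson multiplicities with which they enter a resample are familiar from Athreya [1], Knight [11] and Hall [8]. The stability of the percentile method resembles that of the $m$ out of $n$ bootstrap [2], with $nh$ in the role of $m$. We know of no earlier determination of the tails for which pivoting helps in the present problem.

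Section 2 states the results and explains the two thresholds. Section 3 analyzes a sample containing one very large error. Section 4 gives the expansions that replace Edgeworth series under our weak moment conditions, and Section 5 contains the remaining proofs.

## 2. Main ideas.

The data are $Y_i=g(x_i)+e_i$, $1\le i\le n$, and the estimator is
$$\hat g(x)=\sum_iY_iK\{(x-x_i)/h\}\Big/\sum_iK\{(x-x_i)/h\}.$$
The following conditions are in force throughout.

(a) $x_i=i/n$, the point $x\in(0,1)$ is fixed, and $g''$ is bounded on $[0,1]$.

(b) $K$ is symmetric, continuous on $[-1,1]$ and zero elsewhere, and $\int K=1$.

(c) $h\asymp n^{-\gamma}$, where $1/7<\gamma<1/3$.

(d) The $e_i$ are independent copies of a variable $e$ with zero mean and finite variance. Its law $F$ dominates a positive multiple of Lebesgue measure on some interval.

The procedures are scale equivariant, so we take $Ee^2=1$. Write $\mu_j=Ee^j$. Fix a level $\alpha\in(\frac12,1)$ and put $z=\Phi^{-1}(\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions. Define
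$$N=nh,\qquad \rho=(h/n)^{1/2},\qquad \varepsilon=\rho/\log n.$$
Condition (c) ensures that $N^{-1}+h^4=O(\varepsilon)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and inequalities are asserted for large $n$.

Let $u_i$ be the weights $K\{(x-x_i)/h\}$, rescaled so that $\sum u_i^2=1$. They vanish outside the window $W=\{i:|x_i-x|\le h\}$, and
$$\max|u_i|\asymp N^{-1/2},\qquad \bar u=n^{-1}\sum u_i\sim a_K\rho,\qquad a_K=\Big(\int K^2\Big)^{-1/2}.$$
With $U=\sum u_ie_i$ we have $\hat g(x)-E\hat g(x)=U/\sum u_i$.

Fix $d_0,\dots,d_m$ with $\sum d_j=0$ and $\sum d_j^2=1$. For an $n$-vector $X$ put
$$V(X)=\frac1{n-m}\sum_{i=1}^{n-m}\Big(\sum_jd_jX_{i+j}\Big)^2.$$
The variance estimator is $\hat\sigma^2=V(Y)$. By (a) and the triangle inequality,
$$|\hat\sigma-V(e_1,\dots,e_n)^{1/2}|\le C/n.\tag{2.1}$$

We resample as in [9]. Let $\mathscr I=\{i:h<x_i\le1-h\}$ and $n'=|\mathscr I|$, and let av denote an average over $\mathscr I$. Center the residuals $Y_i-\hat g(x_i)$, $i\in\mathscr I$, at their average, obtaining $\hat e_i$. Let $\hat F$ be their empirical law, and put $\hat\mu_j=\operatorname{av}\hat e_i^j$ and $\check\sigma^2=\hat\mu_2$. Draw $e_1^*,\dots,e_n^*$ independently from $\hat F$, and set $U^*=\sum u_ie_i^*$ and $\hat\sigma^{*2}=V(e_1^*,\dots,e_n^*)$. With $P^*$ denoting probability given the data, define
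$$\hat u_\alpha=\inf\{t:P^*(U^*\le t)\ge\alpha\},\qquad \hat t_\alpha=\inf\{t:P^*(U^*\le t\hat\sigma^*)\ge\alpha\}.$$
The percentile and percentile-$t$ lower limits for $E\hat g(x)$ are $\hat g(x)-\hat u_\alpha/\sum u_i$ and $\hat g(x)-\hat\sigma\hat t_\alpha/\sum u_i$. Their coverage probabilities are
$$\pi_0=P(U\le\hat u_\alpha),\qquad \pi_1=P(U\le\hat\sigma\hat t_\alpha).$$

**THEOREM 2.1.** *Under* (a)–(d),
$$|\pi_0-\alpha|\le Ch\,E\{e^2\min(1,N^{-1/2}|e|)\}=o(h).\tag{2.2}$$
*If also $E|e|^3<\infty$, then $\pi_0=\alpha+\frac12a_K\mu_3z^2\phi(z)\rho+o(\rho)$.*

The expectation in (2.2) is the usual Berry–Esseen bound for $U$ under two moments. The next result is our main one.

**THEOREM 2.2.** *Assume* (a)–(d) *and $E|e|^3<\infty$. Then $\pi_1-\alpha=o(\rho)$ if and only if*
$$y^{3+\gamma}P(|e|>y)\to0\quad\text{as }y\to\infty.\tag{2.3}$$
*Likewise, $\pi_1-\alpha=O(\rho)$ if and only if the left-hand side of* (2.3) *is bounded. In particular, when $\mu_3\ne0$, condition* (2.3) *is necessary and sufficient for $(\pi_1-\alpha)/(\pi_0-\alpha)\to0$.*

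To describe the error when (2.3) fails, let $M$ be Poisson with mean 1. For $0<s\le\infty$ put
$$R_s=\Big(\frac{1+Ms}{1+s}\Big)^{1/2},\qquad t(s)=\inf\{t:E\Phi(tR_s)\ge\alpha\},\qquad w(s)=\Phi\{t(s)\}-\alpha.$$
Here $R_\infty=M^{1/2}$, and $t(\infty)$ may be infinite. We say that $e$ has *tail index* $\beta$ if $P(|e|>y)$ is regularly varying with exponent $-\beta$. Put $p_n=nP(e^2>n)$.

**THEOREM 2.3.** *Assume* (a)–(d), *and let $e$ have tail index $\beta\in(2,4)$. Then*
$$\pi_1=\alpha+c_{\alpha,\beta}\,p_n+o(p_n+\rho),\qquad c_{\alpha,\beta}=\frac\beta2\int_0^\infty w(s)s^{-1-\beta/2}\,ds\in(0,\infty).$$
*If $\beta<3+\gamma$, then $\pi_1-\alpha\sim c_{\alpha,\beta}\,p_n$ and $(\pi_0-\alpha)/(\pi_1-\alpha)=O(n^{-c})$ for some $c>0$.*

The constant involves neither the kernel, nor the difference sequence, nor the balance between the two tails. For example, take $h\asymp n^{-1/5}$ and Student errors with three degrees of freedom. The percentile-$t$ error is then of exact order $n^{-1/2}$, and the percentile error is $O(n^{-3/5}\log n)$.

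Next consider the errors in the bootstrap distribution functions at a fixed $t\ne0$:
$$\Delta_0=P^*(U^*\le t)-P(U\le t),\qquad \Delta_1=P^*(U^*\le t\hat\sigma^*)-P(U\le t\hat\sigma).$$
When $e$ has tail index $\beta\in(2,4)$, choose $y_n$ with $nP(|e|>y_n)\to1$ and put $v_n=y_n^2/n$. Then $v_n^{-1}(n^{-1}\sum e_i^2-1)$ converges in law to a nondegenerate stable variable $S$ of index $\beta/2$.

**THEOREM 2.4.** *Assume* (a)–(d), *and let $e$ have tail index $\beta\in(2,4)$. Then, in distribution,*
$$v_n^{-1}(\Delta_0,\Delta_1)\to\begin{cases}\big(0,\ \tfrac12t\phi(t)S\big),&\beta<2/(1-\gamma),\\ \big(-\tfrac12t\phi(t)S,\ 0\big),&\beta>2/(1-\gamma).\end{cases}$$

The two thresholds can be understood informally as follows. Errors much smaller than $N^{1/2}$ act on the law of $U$ through their squares, and Studentizing cancels that effect. Errors much larger than $N^{1/2}$ are so rare that the window hardly ever contains one, in the sample or in a resample. Their squares have little influence on the quantiles of $U$ and $U^*$, but they enter $\hat\sigma$ and $\hat\sigma^*$ in full. The largest error in a typical sample has size about $n^{1/\beta}$, and so is of the second kind when $\beta<2/(1-\gamma)$.

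Coverage is an average over samples, in which first-order fluctuations cancel. What remains comes from the rare samples containing an error of size $n^{1/2}$. Their probability is about $n^{1-\beta/2}$, which exceeds $\rho$ when $\beta<3+\gamma$.

This suggests correcting for skewness directly, without resampling a denominator. Put
$$\tilde u_\alpha=\hat u_\alpha-\tfrac12\bar uz^2\hat\mu_3/\check\sigma^2.$$

**THEOREM 2.5.** *Under* (a)–(d) *and $E|e|^3<\infty$, we have $P(U\le\tilde u_\alpha)=\alpha+o(\rho)$.*

Our expansions permit a deterministic shift of size $o(\rho)$ in $U$. The coverage results therefore apply to $g(x)$ itself whenever the bias is $o(n^{-1})$. This holds, for instance, with a smooth kernel of order $r>1/\gamma$ if $g$ has $r$ bounded derivatives. We do not identify terms smaller than $\rho$, and so we do not rank the coverage errors when $\mu_3=0$ and (2.3) holds.

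## 3. The effect of one large error.

We first record the structure of the residuals. For $i\in\mathscr I$ the estimator $\hat g(x_i)$ has symmetric weights, and hence bias $O(h^2)$. Put $\zeta_i=\hat g(x_i)-E\hat g(x_i)$ and $\eta_i=e_i-\hat e_i$. Then
$$\eta_i=\zeta_i+\operatorname{av}(e_l-\zeta_l)+a_{i0}=\sum_{l=1}^na_{il}e_l+a_{i0},\tag{3.1}$$
where the coefficients are deterministic and, for $l\ge1$,
$$|a_{i0}|\le Ch^2,\qquad|a_{il}|\le C/N,\qquad\sum_{l}|a_{il}|\le C,\qquad\sum_i|a_{il}|\le C.\tag{3.2}$$
In particular, the matrix $(a_{il})$ has bounded norm on every $\ell^p$.

Next we note some properties of $w$. The function $v\mapsto\Phi(zv^{1/2})$ is strictly concave on $[0,\infty)$, and $R_s^2$ is nondegenerate with mean 1. Jensen's inequality gives $E\Phi(zR_s)<\alpha$, so $w(s)>0$. Since $E\Phi(tR_s)$ is continuous in $s$ and strictly increasing in $t$, the function $w$ is continuous on $(0,\infty]$. Since $\operatorname{var}R_s^2\le s^2$, Taylor expansion gives $E\Phi(zR_s)=\alpha+O(s^2)$. Thus
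$$\inf_{s\ge1}w(s)>0,\qquad w(s)=O(s^2)\quad\text{as }s\to0.\tag{3.3}$$
It follows that $0<c_{\alpha,\beta}<\infty$ for $2<\beta<4$.

**LEMMA 3.1.** *Assume* (a)–(d) *and fix $\delta>0$. For some $j=j_n\in\mathscr I\setminus W$, give $e_j$ a fixed value with $e_j^2=ns_n$, where $s_n\to s\in(0,\infty]$ and $hs_n\to0$. Let the other errors be independent, each with the law of $e$ given $e^2\le\delta n$. Then $P(U\le\hat\sigma\hat t_\alpha)\to\alpha+w(s)$.*

**PROOF.** The truncated law has mean $o(n^{-1/2})$, variance tending to 1, and uniformly integrable squares. Hence $U$ is asymptotically standard normal. It suffices to show that $\hat\sigma\hat t_\alpha\to t(s)$ in probability.

By (3.2), the contribution of $e_j$ to $\operatorname{av}\eta_i^2$ is $O(s_n/N)=o(1)$. Thus $\operatorname{av}\eta_i^2\to0$ and $\hat e_j^2/(ns_n)\to1$ in probability. Let $\hat F_-$ be the empirical law of the other residuals. In probability, it converges weakly to $F$ and its second moment converges to 1. Its mean is $-\hat e_j/(n'-1)=o_p(N^{-1/2})$. The law of large numbers and (2.1) give $\hat\sigma^2/(1+s_n)\to1$ in probability. We may therefore argue along deterministic sequences of data with all these properties.

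Generate a resample by drawing $X_1,\dots,X_n$ from $\hat F_-$ and then overwriting each coordinate by $\hat e_j$, independently, with probability $1/n'$. The number $M_n$ of overwritten positions converges in law to $M$. With probability tending to 1, none of them lies in $W$, or within $m$ of another or of either end. In that case $U^*=\sum u_iX_i$. This sum is independent of $M_n$ and is asymptotically standard normal, by Lindeberg's theorem.

On the same event,
$$\hat\sigma^{*2}=1+M_n\hat e_j^2/(n-m)+o_p(1).$$
Indeed, the squares of the $X_i$ obey the law of large numbers, their cross-products contribute $o_p(1)$, and cross-products involving $\hat e_j$ contribute $O_p(|\hat e_j|/n)$. Consequently $P^*(U^*\le t\hat\sigma^*/\hat\sigma)\to E\Phi(tR_s)$ for every $t$. The limit is continuous and strictly increasing, so the quantiles converge. □

## 4. Expansions.

With few moments, the departure of $U$ from normality is much larger than the coverage errors under study, and it need not have an Edgeworth expansion to the required accuracy. We keep it intact by using the accompanying compound Poisson law, whose exponent is linear in the error distribution. This device is classical; related leading-term approximations are developed in [6].

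Write $\mathrm i=\sqrt{-1}$ and put
$$\psi(y)=\min(y^2,N^{1/2}|y|),\qquad k(y)=\sum_j\{\exp(\mathrm iu_jy)-1-\mathrm iu_jy\}.$$
Taylor's theorem gives
$$\begin{gathered}|k(y)|\le C\psi(y),\qquad|k'(y)|\le|y|,\qquad|k''(y)|\le1,\\ |k(y)+\tfrac12y^2|\le Cy^2\min(1,N^{-1/2}|y|),\qquad|k'(y)+y|\le CN^{-1/2}y^2.\end{gathered}\tag{4.1}$$

Call a law $H$ *regular* if it has mean zero, $\int\psi\,dH\le C$, and $H\ge cH_0$ for some law $H_0$ on $[-C,C]$ whose characteristic function satisfies
$$|\varphi_0(\tau)|\le1-c\min(\tau^2,1)\quad\text{for }|\tau|\le\Lambda=h^{-1}\log n.\tag{4.2}$$
A regular law may be discrete and may depend on $n$, but the constants are fixed. Define $\Psi_H(\tau)=\int k(\tau y)\,dH(y)$. If $\varphi$ is the characteristic function of $H$, then $\Psi_H(\tau)=\sum_j\{\varphi(u_j\tau)-1\}$. Thus $\exp\Psi_H$ is a characteristic function, and by (4.2) there is $c_0>0$ with
$$\operatorname{Re}\Psi_H(\tau)\le-c_0\tau^2\quad\text{for }|\tau|\le\log n.\tag{4.3}$$

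Fix an even $C^\infty$ function $\omega$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\Gamma_H$ be the distribution function of the finite signed measure with Fourier transform $\omega(\tau/\log n)\exp\Psi_H(\tau)$. By (4.3), each derivative of $\Gamma_H$ is bounded uniformly in $n$ and $H$.

Let $X,X_1,\dots,X_n$ be independent with law $H$. Call a statistic *admissible* if it has the form
$$L=\frac1n\sum_i\chi_i(X_i)+\frac1n\sum_{0<j-i\le m}\lambda_{ij}X_iX_j,$$
where $E\chi_i(X)=0$, $|\chi_i'(y)|\le C(1+|y|)$ and $|\lambda_{ij}|\le C$. Associate with it the numbers
$$\Theta=n^{-1}\sum_iu_iE\{X\chi_i(X)\},\qquad Q=E\psi(X)^2+\max_iE\chi_i(X)^2.$$

**PROPOSITION 4.1.** *Assume* (a)–(c). *Let $H$ be regular and put $U_X=\sum u_iX_i$. The following statements hold uniformly in $b\in\mathbb R$.*

(i) $P(U_X\le b)=\Gamma_H(b)+O(\varepsilon)$.

(ii) *If $EX^2\le C$ and $L$ is admissible, then*
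$$P(U_X-L\le b)=\Gamma_H(b)-\Theta\Gamma_H''(b)+O(Q/n+\varepsilon).$$

(iii) *If $\sigma^2=EX^2\in[\frac12,2]$, $EX^4<\infty$ and $|t|\le C$, then*
$$P\{U_X\le b+tV(X_1,\dots,X_n)^{1/2}/\sigma\}=\Gamma_H(b+t)-\frac{t\bar uEX^3}{2\sigma^2}\Gamma_H''(b+t)+O(n^{-1}EX^4+\varepsilon).$$

We apply this proposition to both $F$ and $\hat F$. Because we shall truncate the errors, the resulting theorem allows $F$ to vary with $n$.

**THEOREM 4.2.** *Assume* (a)–(c). *Let $F=F_n$ have variance 1 and uniformly integrable squares, and satisfy* (d) *with a fixed interval and a fixed constant. For any real $b=b_n$,*
$$|P(U\le\hat u_\alpha+b)-\alpha|\le C\big[\rho E\{|e|\psi(e)\}+|b|\big],\tag{4.4}$$
$$|P(U\le\hat\sigma\hat t_\alpha+b)-\alpha|\le C(\mu_4/n+|b|)+C\rho E|e|^3.\tag{4.5}$$
*For large $n$, the constant $C$ depends on the error laws only through the interval and constant in* (d). *If $|e|^3$ is uniformly integrable, then the last term in* (4.5) *may be replaced by $o(\rho)$, and*
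$$P(U\le\hat u_\alpha+b)=\alpha+\tfrac12a_K\mu_3z^2\phi(z)\rho+o(\rho)+O(|b|),\tag{4.6}$$
$$P(U\le\tilde u_\alpha+b)=\alpha+o(\rho)+O(|b|).\tag{4.7}$$

Since $\rho|e|\psi(e)=he^2\min(1,N^{-1/2}|e|)$, Theorems 2.1 and 2.5 are special cases.

## 5. Proofs.

We use two inequalities of Esseen ([14], Chapters III and V). First, a law with characteristic function $f$ gives mass at most $CT^{-1}\int_{-T}^T|f|$ to any interval of length $1/T$. Second, let $G_1$ be a distribution function, and let $G_2$ have bounded variation and the same limits at $\pm\infty$. If $f_1,f_2$ are their Fourier–Stieltjes transforms, then
$$\sup|G_1-G_2|\le C\int_{-T}^T\frac{|f_1(\tau)-f_2(\tau)|}{|\tau|}\,d\tau+\frac CT\sup|G_2'|.\tag{5.1}$$

**PROOF OF PROPOSITION 4.1.** Take $T=\Lambda/\max|u_i|$, so that $1/T\asymp\varepsilon$ and $T/n\to0$. For part (i), take $L=0$ in what follows.

*High frequencies.* Write $H$ as a mixture with component $H_0$, and generate each $X_i$ by first choosing its component. Select at least $cN$ indices in $W$, more than $2m$ apart, at which $|u_i|\ge cN^{-1/2}$. Let $A$ consist of those selected $i$ for which $X_{i-m},\dots,X_{i+m}$ all come from $H_0$. Then $|A|\ge cN$ except with probability $O(e^{-cN})$. Let $\mathscr H$ be generated by the component labels and the $X_j$, $j\notin A$.

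Given $\mathscr H$, the variable $U_X-L$ is a constant plus a sum $\sum_{i\in A}\theta_i(X_i)$ of independent terms. Each $\theta_i(y)-u_iy$ has Lipschitz constant $O(1/n)$ on $[-C,C]$. For independent $X',X''$ with law $H_0$,
$$1-|E\exp\{\mathrm i\tau\theta_i(X')\}|^2=2E\sin^2\big[\tfrac12\tau\{\theta_i(X')-\theta_i(X'')\}\big].$$
By Minkowski's inequality and (4.2), the square root of this quantity is at least $c\min(|\tau|N^{-1/2},1)-C|\tau|/n$ for $|\tau|\le T$. The second term is negligible relative to the first. Hence, when $|A|\ge cN$,
$$\big|E[\exp\{\mathrm i\tau(U_X-L)\}\mid\mathscr H]\big|\le\exp\{-c\min(\tau^2,N)\},\qquad|\tau|\le T.\tag{5.2}$$

*Low frequencies.* Let $|\tau|\le\log n$. We have
$$|\exp(\mathrm i\tau u_jy)-1-\mathrm i\tau u_jy|\le C(|\tau|+\tau^2)\psi(y)/N.\tag{5.3}$$
Therefore $|\varphi(u_j\tau)-1|\le C(|\tau|+\tau^2)/N$, and the characteristic function of $U_X$ is
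$$f_0(\tau)=\exp\{\Psi_H(\tau)\}\,[1+O\{(\tau^2+\tau^4)/N\}].$$
Use this in (5.1) for $|\tau|\le\frac12\log n$, and use (4.3) and (5.2) elsewhere. This proves (i).

For (ii), note that $Q\ge c$ and $|\Theta|\le C(hQ/n)^{1/2}$. We may assume $Q\le n$, since otherwise the claim is trivial. Write $L=L_W+L_O$, where $L_W$ contains the summands that involve an index in $W$. The summands of $L$ are centered and orthogonal, so
$$EL_O^2\le CQ/n,\qquad EL_W^2\le ChQ/n.$$
Moreover, $L_O$ is independent of $U_X$, and
$$\exp(-\mathrm i\tau L)=\exp(-\mathrm i\tau L_O)-\mathrm i\tau L_W+O\{\tau^2|L_W|(|L_W|+|L_O|)\}.$$
By independence and (5.3),
$$E\{\exp(\mathrm i\tau U_X)\chi_i(X_i)\}=f_0(\tau)\big[\mathrm i\tau u_iE\{X\chi_i(X)\}+O\{(1+|\tau|)^4Q/N\}\big].$$
Similarly, $E\{\exp(\mathrm i\tau U_X)X_iX_j\}=f_0(\tau)O(\tau^2/N)$ for $i\ne j$. Summing over the $O(N)$ terms of $L_W$, we find that $U_X-L$ has characteristic function
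$$\exp\{\Psi_H(\tau)\}\big[1+\tau^2\Theta+O\{|\tau|(1+|\tau|)^6(Q/n+N^{-1})\}\big]+O(\tau^2h^{1/2}Q/n).$$
Since $h^{1/2}\log^2n\to0$, part (ii) follows from (5.1) as before.

For (iii), observe that $L'=V(X_1,\dots,X_n)-\sigma^2$ is admissible, with $\chi_i(y)=n(n-m)^{-1}(y^2-\sigma^2)$ for $i\in W$. Also
$$tV^{1/2}/\sigma=t+L+O(L'^2),\qquad L=tL'/(2\sigma^2).$$
In view of (ii), it remains to bound $P(|U_X-L-b-t|\le CL'^2)$. Given $\mathscr H$, the variable $L'$ is a constant plus $O(N)$ independent terms, each with range $O(1/n)$. Hoeffding's inequality gives
$$L'^2\le2\{E(L'\mid\mathscr H)\}^2+2\rho^2\log^2n$$
except with probability $O(\varepsilon)$. By (5.2) and the concentration inequality, when $|A|\ge cN$ the conditional probability that $U_X-L$ lies in an interval of length $l$ is at most $C(l+\varepsilon)$. The required probability is therefore $O(EL'^2+\varepsilon)=O(n^{-1}EX^4+\varepsilon)$. □

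For the next two lemmas we assume the conditions of Theorem 4.2. Write $F=pF_0+(1-p)F_1$, where $p>0$ is fixed and $F_0$ has density proportional to $\{(y-y')(y''-y)\}^4$ on a fixed interval $[y',y'']$. In particular, $F$ is regular.

Our remainders will be small only in mean, and they depend on $U$. The first lemma shows that this suffices. Call a function $Z$ of the error vector, with values in a normed space, *tame* if it has the following property. Along every line $\mathbf e+\xi\mathbf v$, where $\mathbf v$ is a Euclidean unit vector, $Z$ is within $C\xi^2/n$ of a polynomial in $\xi$ of degree at most 4.

**LEMMA 5.1.** *If $L$ is admissible for $F$, $Z$ is tame and $r\in\{1,2\}$, then*
$$\sup_bP(|U-L-b|\le\|Z\|^r)\le C(E\|Z\|^r+N^{-1}).$$

**PROOF.** Let $A$ be the set of $i$ such that $u_i\ne0$ and $e_i$ comes from $F_0$. Put $\lambda^2=\sum_Au_i^2$. By Chebyshev's inequality, $\lambda^2\ge p/2$ except with probability $O(N^{-1})$, and we work on that event. Let $\mathbf v$ have coordinates $\mathbf v_i=\lambda^{-1}u_i1(i\in A)$. Decompose the error vector as $\mathbf e^\circ+\xi\mathbf v$ with $\mathbf e^\circ\perp\mathbf v$, and let $\mathscr G$ be generated by the labels and $\mathbf e^\circ$.

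Write the density of $F_0$ as $\exp(-J)$. Then $J''\ge c$ and $\int(J'')^2\,dF_0<\infty$. Given $\mathscr G$, the variable $\xi$ has a compactly supported $C^2$ density
$$f(\xi)\propto\exp\Big\{-\sum_AJ(e_i^\circ+\xi\mathbf v_i)\Big\},$$
and $(-\log f)''\ge c$ inside its support. Its Fisher information is
$$I=\int f'^2/f=E\Big\{\sum_A\mathbf v_i^2J''(e_i)\Bigm|\mathscr G\Big\}.$$
Given the labels, the sum in braces has mean $\int J''dF_0$ and variance $O(N^{-1})$. Hence $I\le C$ except with probability $O(N^{-1})$.

Suppose $I\le C$, and let $\xi_0$ be the mode of $f$. Then $f(\xi_0)\le\int|f'|\le I^{1/2}$ and $f(\xi)\le f(\xi_0)\exp\{-c(\xi-\xi_0)^2\}$. The latter bound forces $f(\xi_0)\ge c$. Also $|f(\xi)^{1/2}-f(\xi_0)^{1/2}|\le(I|\xi-\xi_0|)^{1/2}$. Thus
$$f(\xi)\le C\exp\{-c(\xi-\xi_0)^2\},\qquad f(\xi)\ge c\ \text{ for }|\xi-\xi_0|\le c.\tag{5.4}$$
The coefficients of a polynomial of bounded degree are controlled by its $L^1$ norm on a fixed interval. Tameness and (5.4) therefore give
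$$\|Z\|\le C\bar Z(1+|\xi-\xi_0|)^4,\qquad\bar Z=E(\|Z\|\mid\mathscr G)+n^{-1}.$$

On the support of $f$, the coordinates in $A$ are bounded. There $\partial U/\partial\xi=\lambda$ and
$$|\partial L/\partial\xi|\le Ch+Cn^{-1}N^{-1/2}\sum|e_j|,$$
where the sum is over $j\notin A$ within distance $m$ of $W$. This bound is $\mathscr G$-measurable. By Chebyshev's inequality it is less than $\lambda/2$, except with probability $O(N^{-1})$. In that case the set of $\xi$ where $|U-L-b|\le l$ has length at most $Cl$. Splitting according to $j\le|\xi-\xi_0|<j+1$, we obtain
$$P(|U-L-b|\le\|Z\|^r\mid\mathscr G)\le C\bar Z^r\sum_{j\ge0}(j+2)^{4r}\exp(-cj^2)\le C\bar Z^r.$$
Now take expectations and use Jensen's inequality. □

A union bound extends the lemma to a sum of finitely many such remainders. Constants are tame, and so may be included among them.

For functions of $\tau$ we use the Hilbert norm given by
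$$\|f\|^2=\int_{|\tau|\le\log n}|f(\tau)|^2\tau^{-2}\exp(-c_0\tau^2/2)\,d\tau.$$
Put $\Psi=\Psi_F$, $\hat\Psi=\Psi_{\hat F}$ and $\tilde\Psi(\tau)=\operatorname{av}k(\tau e_i)$, and define
$$D_0=\|\tilde\Psi-\Psi\|,\qquad D_1=\|\hat\Psi-\tilde\Psi\|,\qquad D_2=|\check\sigma^2-\operatorname{av}e_i^2|.$$
By (3.2) and $|k''|\le1$, the second derivatives of $\tilde\Psi$ and $\hat\Psi$ in any unit direction have norm $O(1/n)$. So $\tilde\Psi-\Psi$ and $\hat\Psi-\tilde\Psi$ are tame. By (4.1), $\|k(\cdot\,y)\|\le C\psi(y)$, whence
$$ED_0^2\le Cn^{-1}E\psi(e)^2.\tag{5.5}$$

**LEMMA 5.2.** (i) $E(\operatorname{av}\eta_i^2+D_1+D_2)\le C\varepsilon$.

(ii) *For $r=3,4$ we have $\operatorname{av}|\hat e_i|^r\le C(1+n^{-1}\sum|e_i|^r)$. If $|e|^3$ is uniformly integrable, then $E|\hat\mu_3-\mu_3|\to0$.*

(iii) *Except with probability $O\{n^{-1}E\psi(e)^2+\varepsilon\}$, the law $\hat F$ is regular and $\check\sigma^2\ge\frac12$.*

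**PROOF.** (i) By (3.2), $E\eta_i^2\le C(N^{-1}+h^4)$. Let $\kappa$ be a function with values in a Hilbert space such that $E\kappa(e)=0$ and $\|\kappa(y)\|\le C(1+|y|)$. Substitute (3.1) in $\operatorname{av}\kappa(e_i)\eta_i$. The terms with $l=i$ contribute $O(N^{-1})$ in mean. Those with $l\ne i$ have total mean square at most $Cn^{-2}\sum a_{il}^2\le C/(nN)$. Those involving $a_{i0}$ have total mean square $O(h^4/n)$. Hence
$$E\|\operatorname{av}\kappa(e_i)\eta_i\|\le C\varepsilon.\tag{5.6}$$
Taking $\kappa(y)=y$ gives the bound for $D_2$. For $D_1$, write
$$\hat\Psi(\tau)-\tilde\Psi(\tau)=-\tau\operatorname{av}k'(\tau e_i)\eta_i+O(\tau^2\operatorname{av}\eta_i^2),$$
and apply (5.6) with $\kappa(y)=\tau\{k'(\tau y)-Ek'(\tau e)\}$. The term left over is $-\tau Ek'(\tau e)\operatorname{av}\eta_i$. Its norm has mean $O\{(nN)^{-1/2}\}$, because $\operatorname{av}\eta_i=\operatorname{av}e_i$ and $|Ek'(\tau e)|\le C\tau^2N^{-1/2}$.

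(ii) The first claim follows from (3.2). Under uniform integrability, Rosenthal's inequality gives $\max_iE|\eta_i|^3\to0$. Hölder's inequality and the $L^1$ law of large numbers then give the second claim.

(iii) We have $E\psi(e)\to1$, and $\psi^{1/2}$ has Lipschitz constant 1. Chebyshev's inequality and (i) therefore show that $\operatorname{av}\psi(\hat e_i)\in[\frac12,2]$ with the stated probability. This also implies $\check\sigma^2\ge\frac12$.

It remains to construct $H_0$. Each event used below fails with probability $O(\varepsilon)$. At least $pn'/2$ of the errors indexed by $\mathscr I$ come from $F_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within $n^{-1/2}\log n$ of $F_0$. Integration by parts shows that their empirical characteristic function is within $o(1)$ of that of $F_0$, uniformly on $|\tau|\le\Lambda$.

Fix a small $\delta>0$. We have $P(|\zeta_i|>\delta/\Lambda)\le C\Lambda^2/(\delta^2N)\to0$, since $\gamma<1/3$. The $\zeta_i$ split into $O(N)$ classes, each containing at least $c/h$ independent variables. By Hoeffding's inequality within each class, at most $\delta n$ of the $|\zeta_i|$ exceed $\delta/\Lambda$. Discard those indices, and let $H_0$ be the empirical law of the remaining $\hat e_i$ for which $e_i$ came from $F_0$.

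By (3.1), each such $\hat e_i$ equals $e_i+O(\delta/\Lambda)$ plus a common shift. By Chebyshev's inequality, the shift is at most 1 in absolute value. Hence, if $\delta$ is small enough, $\hat F\ge cH_0$, the support of $H_0$ is bounded, and $|\varphi_0(\tau)|\le1-c$ for $1\le|\tau|\le\Lambda$. The inequality $1-|\varphi_0(2\tau)|^2\le4\{1-|\varphi_0(\tau)|^2\}$ extends this to (4.2). □

**PROOF OF THEOREM 4.2.** Write $\Gamma=\Gamma_F$ and $\hat\Gamma=\Gamma_{\hat F}$, and take $c_0$ small enough to serve for both laws. By (4.1), (4.3) and uniform integrability, $\Gamma^{(j)}\to\Phi^{(j)}$ uniformly for each $j\ge0$. Let $q\to z$ solve $\Gamma(q)=\alpha$. Define the linear functional
$$\ell_t(f)=-\frac1{2\pi}\int\exp\{-\mathrm i\tau t+\Psi(\tau)\}\,f(\tau)\,\omega(\tau/\log n)\frac{d\tau}{\mathrm i\tau},$$
so that $|\ell_t(f)|\le C\|f\|$ and $\ell_t(-\tau^2)=\Gamma''(t)$. Put $D=D_0+D_1$. When $\hat F$ is regular, (4.3) and Taylor expansion of the exponential give
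$$\hat\Gamma(t)=\Gamma(t)+\ell_t(\hat\Psi-\Psi)+O(D^2),\qquad\sup|\hat\Gamma^{(j)}-\Gamma^{(j)}|=O(D).\tag{5.7}$$

*The percentile method.* Let $\mathscr E$ be the event that the conclusion of Lemma 5.2(iii) holds and that $D_0,D_1$ are less than a small constant. Its complement has probability $O\{n^{-1}E\psi(e)^2+\varepsilon\}$. On $\mathscr E$, the derivative $\hat\Gamma'$ is bounded below near $q$, and $\hat\Gamma(\hat q)=\alpha$ for some $\hat q=q+O(D)$. Proposition 4.1(i) gives $\hat u_\alpha=\hat q+O(\varepsilon)$. By (5.7),
$$\hat u_\alpha=q+L_0+O(D_0^2+D_1+\varepsilon),\tag{5.8}$$
where
$$L_0=\operatorname{av}\chi(e_i),\qquad\chi(y)=-\ell_q\{k(\cdot\,y)-\Psi\}/\Gamma'(q).$$
Here $|L_0|\le CD_0$ and $E\chi(e)=0$. By (4.1), $|\chi(y)|\le C\{1+\psi(y)\}$ and $|\chi'(y)|\le C|y|$. Also $\chi(y)\to\frac12z(y^2-1)$ uniformly on bounded sets.

Thus $L_0$ is admissible. Use Lemma 5.1 to remove the remainder in (5.8), and then apply Proposition 4.1(ii). With $\Theta_0=(n/n')\bar uE\{e\chi(e)\}$, the result is
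$$P(U\le\hat u_\alpha+b)=\Gamma(q+b)-\Theta_0\Gamma''(q+b)+O\{n^{-1}E\psi(e)^2+\varepsilon\}.\tag{5.9}$$
Each of $|\Theta_0|$, $n^{-1}E\psi(e)^2$ and $\varepsilon$ is at most $C\rho E\{|e|\psi(e)\}$. This proves (4.4).

If $|e|^3$ is uniformly integrable, then
$$n^{-1}E\psi(e)^2\le\rho E\{|e|^3\min(1,N^{-1/2}|e|)\}=o(\rho),\qquad\Theta_0=\tfrac12z\bar u\mu_3+o(\rho).\tag{5.10}$$
Since $\Gamma''(q)\to-z\phi(z)$, we obtain (4.6). Furthermore, on $\mathscr E$,
$$\tilde u_\alpha=\hat u_\alpha-\tfrac12\bar uz^2\mu_3+O(\rho|\hat\mu_3-\mu_3|+\rho|\check\sigma^2-1|).$$
The new remainders are absolute values of polynomials of degree at most 3, and their means are $o(\rho)$. Repeating the derivation of (5.9) with these included gives (4.7).

*The percentile-$t$ method.* We may assume $\mu_4\le n$. Put $L_1=V(e_1,\dots,e_n)-1$ and $L_2=\operatorname{av}e_i^2-1$. Both are admissible, with mean squares $O(\mu_4/n)$. Shrink $\mathscr E$ by requiring $|L_1|$, $|L_2|$, $D_2$ and $\hat\mu_4/n$ to be less than a small constant. Its complement then has probability $O(\mu_4/n+\varepsilon)$.

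On $\mathscr E$ we have $(\rho\hat\mu_3)^2\le Ch\hat\mu_4/n$. Inverting Proposition 4.1(iii) for $\hat F$ gives
$$\check\sigma\hat t_\alpha=\hat q+\frac{\hat q\,\hat\Gamma''(\hat q)}{2\check\sigma^2\hat\Gamma'(\hat q)}\,\bar u\hat\mu_3+O(\hat\mu_4/n+\varepsilon).$$
The coefficient of $\bar u\hat\mu_3$ equals $\nu+O(D+|\check\sigma^2-1|)$, where $\nu=q\Gamma''(q)/\{2\Gamma'(q)\}\to-\frac12z^2$. By (2.1),
$$\hat\sigma/\check\sigma=1+\tfrac12(L_1-L_2)+O(L_1^2+L_2^2+D_2+n^{-1}).$$
Multiply these expansions, bounding products by sums of squares. With $L=L_0+\frac12q(L_1-L_2)$, we get
$$\hat\sigma\hat t_\alpha=q+\nu\bar u\mu_3+L+O(\Xi),$$
$$\Xi=D_0^2+L_1^2+L_2^2+\hat\mu_4/n+D_1+D_2+\rho|\hat\mu_3-\mu_3|+\varepsilon.$$

Lemma 5.1 applies to every term of $\Xi$. The statistic $L$ is admissible, with $Q\le C\mu_4$ and $\Theta=\Theta_0+O(h\rho|\mu_3|)$. The last estimate holds because, for $i\in W$, the coefficients of $e_i^2$ in $nL_1$ and $nL_2$ differ by $O(h)$. Consequently
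$$P(U\le\hat\sigma\hat t_\alpha+b)=\alpha+\nu\bar u\mu_3\Gamma'(q)-\Theta\Gamma''(q)+O(\mu_4/n+|b|+\varepsilon+\rho E|\hat\mu_3-\mu_3|).$$
This implies (4.5), by Lemma 5.2(ii). Under uniform integrability of $|e|^3$, the two displayed correction terms cancel to $o(\rho)$ by (5.10), and $E|\hat\mu_3-\mu_3|\to0$. □

**PROOF OF THEOREMS 2.2 AND 2.3.** Now $F$ is fixed. For $0<\delta\le1$ put
$$P_\delta=nP(e^2>\delta n),\qquad B_\delta=n^{-1}E(e^4;\,e^2\le\delta n).$$
Finite variance implies $P_\delta\to0$. Condition on the number of errors with $e_i^2>\delta n$.

If there are none, the errors are independent with the truncated law. After centering and scaling, that law satisfies the conditions of Theorem 4.2. Centering changes neither the residuals nor $\hat\sigma$, and it shifts $U$ by $O\{N^{1/2}E(|e|;e^2>\delta n)\}$.

Exactly one such error occurs with probability $P_\delta\{1+o(1)\}$. Its position then lies in $\mathscr I\setminus W$ with probability $1-O(h)$. By Lemma 3.1 and compactness of $[\delta,\infty]$, the conditional coverage is $\alpha+w(s)+o(1)$, uniformly over such positions and over values with $s=e_j^2/n\in(\delta,h^{-1/2}]$. Two or more such errors occur with probability $O(P_\delta^2)$.

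Combining the cases gives
$$\pi_1-\alpha=nE\{w(e^2/n);\,e^2>\delta n\}+O(B_\delta)+o(P_\delta)+O(r_n),\tag{5.11}$$
where the constant in $O(B_\delta)$ does not depend on $\delta$, and
$$r_n=nP(e^2>nh^{-1/2})+N^{1/2}E(|e|;\,e^2>\delta n)+\rho E(|e|^3;\,e^2\le n).$$
When $E|e|^3<\infty$, Theorem 4.2 lets us replace the last term by $o(\rho)$, and the first two are also $o(\rho)$. In that case (5.11) holds with $r_n=o(\rho)$.

To prove Theorem 2.2, put $G(y)=y^{3+\gamma}P(|e|>y)$. Since $\rho\asymp n^{-(1+\gamma)/2}$,
$$p_n\asymp\rho\,G(n^{1/2}),\qquad B_\delta\le\frac4n\int_0^{(\delta n)^{1/2}}y^{-\gamma}G(y)\,dy.\tag{5.12}$$
Both sufficiency statements follow from (5.11) and (5.12) with $\delta=1$.

Conversely, suppose $\limsup G>0$. There are arbitrarily large $y$ with $G(y)\ge c\sup_{v\le y}G(v)$. This is immediate if $G$ is bounded; otherwise, take near-maximizers of $G$ on increasing intervals. Put $n=\lfloor y^2\rfloor$. By monotonicity of the tail, we obtain a subsequence along which
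$$G(n^{1/2})\ge c\sup_{v\le n^{1/2}}G(v).$$
Along it, $\rho=O(p_n)$, $P_\delta=O(p_n)$ for each fixed $\delta$, and $B_\delta\le C\delta^{(1-\gamma)/2}p_n$. Since $w>0$, the first term in (5.11) is at least $p_n\inf_{s\ge1}w(s)$. Choosing $\delta$ small and using (3.3), we conclude that
$$\pi_1-\alpha\ge cp_n\ge c\rho\sup_{v\le n^{1/2}}G(v)$$
for all large $n$ in the subsequence. This proves both necessity statements. The final assertion of Theorem 2.2 follows from Theorem 2.1.

For Theorem 2.3, regular variation and Karamata's theorem give
$$P_\delta\sim\delta^{-\beta/2}p_n,\qquad B_\delta\sim\frac\beta{4-\beta}\,\delta^{2-\beta/2}p_n.$$
The first term in (5.11), divided by $p_n$, converges to $\frac12\beta\int_\delta^\infty w(s)s^{-1-\beta/2}ds$. If $\beta>3$, we may take $r_n=o(\rho)$. If $\beta\le3$, the three terms of $r_n$ are $o(p_n)$, $O(h^{1/2}p_n)$ and $O(h^{1/2}n^{o(1)}p_n)$, so $r_n=o(p_n)$. Letting $n\to\infty$ and then $\delta\to0$ gives the expansion.

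Finally, $p_n=n^{1-\beta/2+o(1)}$, which exceeds $\rho$ by a power of $n$ when $\beta<3+\gamma$. The bound (2.2) is $O(\rho)$ if $\beta>3$. If $\beta\le3$, it is $hN^{1-\beta/2+o(1)}=h^{2-\beta/2}n^{o(1)}p_n$. This proves the comparison with $\pi_0$. □

**PROOF OF THEOREM 2.4.** Since $v_n=n^{2/\beta-1+o(1)}$, we have $p_n+\rho=o(v_n)$. As before let $L_2=\operatorname{av}e_i^2-1$. Then $L_2/v_n\to S$ in law, and $\check\sigma^2=1+L_2+O_p(\varepsilon)$.

Conditioning on $\max e_i^2\le n$ changes probabilities by $O(p_n)$. The truncated law has variance $1+O(p_n)$ and fourth moment $O(np_n)$. Its absolute third moment is $O(1+p_n/\rho)$, and centering it shifts $U$ by $O(p_n)$. Parts (i) and (iii) of Proposition 4.1, together with (2.1), therefore give
$$P(U\le t\hat\sigma)-P(U\le t)=O(p_n+\rho)=o(v_n).$$

Return to the unconditioned data. Since $n^{-1}E\psi(e)^2\le h$, the law $\hat F$ is regular with probability tending to 1, and $D\to0$ in probability. As $e^4$ has tail index less than 1, $\sum e_i^4=O_p(y_n^4)$. Lemma 5.2(ii) then gives $\hat\mu_4/n=O_p(v_n^2)$, and hence $\rho\hat\mu_3=O_p(h^{1/2}v_n)$. By Proposition 4.1(iii),
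$$P^*(U^*\le t\hat\sigma^*)=\hat\Gamma(t\check\sigma)+o_p(v_n).$$
Together with Proposition 4.1(i) and (5.7), these facts yield
$$\Delta_1=\Delta_0+\tfrac12t\phi(t)L_2+o_p(v_n),\qquad\Delta_0=\ell_t(\tilde\Psi-\Psi)+O_p(D_0^2+\varepsilon).\tag{5.13}$$

Suppose $\beta<2/(1-\gamma)$, so that $y_n$ exceeds $N^{1/2}$ by a power of $n$. By (5.5), $ED_0^2\le n^{-1}N^{2-\beta/2+o(1)}$, whereas $v_n^2=n^{-1}y_n^{4-\beta+o(1)}$. Thus $D_0=o_p(v_n)$, and the first limit follows from (5.13).

Suppose instead that $\beta>2/(1-\gamma)$, so that $y_n=o(N^{1/2})$. Let $r(y)$ denote the function $\tau\mapsto k(\tau y)+\frac12\tau^2y^2$. By (4.1), $\|r(y)\|\le Cy^2\min(1,N^{-1/2}|y|)$, and
$$\tilde\Psi-\Psi=-\tfrac12\tau^2L_2+\operatorname{av}\{r(e_i)-Er(e)\}.$$
Fix $A>1$ and split $r(y)$ according to whether $|y|\le Ay_n$. The centered average of the lower part has mean square at most
$$Cn^{-1}A^2y_n^2N^{-1}E(e^4;\,|e|\le Ay_n)=o(v_n^2).$$
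That of the upper part has mean norm at most $CE(e^2;|e|>Ay_n)\le CA^{2-\beta}v_n$. Letting $A\to\infty$ shows that $\tilde\Psi-\Psi=-\frac12\tau^2L_2+o_p(v_n)$ in norm. Hence $D_0=O_p(v_n)$ and
$$\Delta_0=\tfrac12\Gamma''(t)L_2+o_p(v_n)=-\tfrac12t\phi(t)L_2+o_p(v_n).$$
The second limit now follows from (5.13). □
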